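# Agnostic Learning of Latent Tree Graphical Models in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a latent tree graphical model from samples of a distribution that lies outside the model class. We show that well-conditioned linker matrices, the usual requirement of spectral algorithms for correctly specified models, also suffice under misspecification. Suppose the data distribution is within total variation $\epsilon$ of such a model, with $d$ leaves and $k$ hidden states on a known tree. We find a $k$-state model on the same tree with error $O(\epsilon\log^5(d/\epsilon))$, provided that $\epsilon$ is below an inverse polynomial in $\log d$, the alphabet size and the condition number. No positivity, mixing or stationarity is assumed. For fixed $k$, the running time is polynomial for non-homogeneous hidden Markov models and for trees of bounded Strahler number, and quasi-polynomial for all trees.

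The proof rests on two facts: (*i*) the curvature of the model class in total variation is only polylogarithmic in $d$; (*ii*) every tangent direction is detected by a bounded test that can be found by linear programming. We also show that if only the individual edges are well conditioned, the problem is as hard as learning noisy parity.

## 1. Introduction

Spectral algorithms learn hidden Markov models and latent tree models from the marginals of a few observed variables, and they provably succeed when the model is correctly specified (Mossel & Roch, 2006; Hsu et al., 2009). Real data rarely satisfy this premise. The number of hidden states may be too small, the tree may be approximate, and some samples may be outliers.

Song et al. (2013) asked whether these algorithms can be made robust to misspecification. They cast the problem as hierarchical low rank approximation and gave a bound in squared Frobenius norm, with a factor equal to the number of edges. They left the statistical analysis open, sketching a bound exponential in the number of leaves. The Frobenius norm also says little about large probability tables. For instance, $d$ independent coins of bias $1/3$ and $d$ of bias $2/3$ are exponentially close in that norm. In total variation, perturbation bounds for spectral algorithms lose a polynomial in $d$, and truncating the rank can cause large errors (Kulesza et al., 2014).

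Algorithmic robust statistics removes such losses for product distributions (Diakonikolas et al., 2016; Arulandu et al., 2025) and for fully observed Bayesian networks whose conditional probabilities stay away from zero (Cheng et al., 2018). For latent trees, Zhang & Tan (2021) treat structure recovery in the Gaussian case. Agnostic learners for tree tensor networks use copies of a quantum state (Cedillo Vayson de Pradenne & Cotler, 2026). For general sequence models, next-token objectives lose a factor linear in the length, and efficient algorithms face cryptographic barriers (Rohatgi et al., 2025).

Rare hidden transitions are the main difficulty. Consider a noisily observed two-state chain that never switches, and another that switches with probability $1/d$ per step. Their parameters are $O(d^{-1/2})$ apart in Euclidean norm and their triplet marginals are $O(1/d)$ apart, but their total variation distance is a constant. Even a parameter estimate with dimension-free error therefore does not solve the problem.

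Our first contribution is a geometric result (§3). If a model is $\delta$-accurate on every subtree, then its first order expansion in the parameters reproduces the target up to $\delta^2\,\mathrm{polylog}(d)$ in total variation. This holds even with zero or tiny transition probabilities.

Our second contribution is a learning algorithm (§4 and §5). For any data distribution $D$, it returns a $k$-state latent tree model $\widehat P$ with
$$\|\widehat P-D\|_1\le \mathrm{poly}\big(n,1/\sigma,\log(d/\epsilon)\big)\cdot(\mathrm{opt}+\epsilon).$$
Here $n$ is the alphabet size, and $\mathrm{opt}$ is the distance from $D$ to the models whose linker matrices have $k$-th singular value at least $\sigma$. To our knowledge, no subexponential algorithm with a factor $d^{o(1)}$ was known for this class, even for non-homogeneous hidden Markov models. A constant factor is impossible for efficient statistical query algorithms already when $k=1$ (Arulandu et al., 2025).

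Our third contribution shows that the assumption on linkers cannot be replaced by a corresponding assumption on single edges (§6).

Fitting a model against bounded tests goes back to Yatracos (1985). Gao et al. (2019) use learned discriminators for robust estimation, and Lim & Ye (2017) train discriminators with the hinge loss. We follow this pattern, and prove that for latent trees both the search for a test and the nonconvex parameter updates succeed.

## 2. Background

**Latent tree graphical models.** The known tree $\mathcal T$ has $d\ge3$ leaves, and its internal nodes have degree three. Each node $v$ carries a variable $X_v$. Leaves are observed and have $n\ge2$ states. Internal nodes are hidden and have $k\le n$ states.

We hang the tree from a leaf $0$, whose neighbor is $r$. A hidden node $v$ has children $v_1,v_2$. A node $v\ne0,r$ has a parent $\mathrm{pa}(v)$ and a sibling $v'$. Edges are named by their lower endpoints, and $\mathcal T_v$ is the subtree rooted at $v$.

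A model consists of the joint table of $(X_0,X_r)$ and column-stochastic conditional probability tables (CPTs) $M_v$ for $X_v$ given $X_{\mathrm{pa}(v)}$. Let $B_v$ be the conditional table of the leaves of $\mathcal T_v$ given $X_v$; it is the identity for a leaf. We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, which gives twice the total variation distance. For a conditional table, $\|\cdot\|$ is the largest $\ell_1$ norm of a column. For a joint table it means $\|\cdot\|_1$.

**Linkers.** Each hidden node designates one child, in such a way that following designated children from any $v$ reaches a leaf $\ell(v)$ within $\log_2d$ steps. Pointing toward a nearest descendant leaf achieves this. For a leaf, $\ell(v)=v$. Adapting the terminology of Song et al. (2013), the *linkers* of a hidden node $v$ are
$$\ell_1=\ell(v_1),\qquad \ell_2=\ell(v_2),\qquad \ell_0=\ell(v'),$$
with $\ell_0=0$ when $v=r$. Let $\mathcal M(\mathcal T,k,\sigma)$ be the class of models $P$ such that

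**(I)** for every hidden node and all $i\ne j$, the matrix $P(X_{\ell_i},X_{\ell_j})$ has $k$-th singular value at least $\sigma$.

For a hidden Markov model, the linkers are three consecutive observations.

Fix $P\in\mathcal M(\mathcal T,k,\sigma)$ and mark its tables with a star. Let $\pi_v^*=P(X_v)$, $O^*_{v,i}=P(X_{\ell_i}|X_v)$, $O_v^*=P(X_{\ell(v)}|X_v)$ and $J_v^*=P(X_{\ell_0},X_v)$. The matrices in **(I)** equal $O^*_{v,i}\mathrm{diag}(\pi_v^*)O_{v,j}^{*\top}$, and a stochastic matrix with $k$ columns has spectral norm at most $\sqrt k$. Hence
$$\min_z\pi_v^*(z),\quad \sigma_k(O^*_{v,i}),\quad\sigma_k(J_v^*)\ \ge\ \sigma/k. \tag{1}$$

**Subtree models.** Our parameter vector $\theta$ has as its *blocks* all the $M_v$ and, for every hidden $u$, a separate $n\times k$ table $J_u$. It is *valid* if each $M_v$ is stochastic and each $J_u$ is a probability table. No consistency among blocks is required. Set
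$$Q^u_\theta=J_uB_u^\top .$$
This is a latent tree model for the leaves of $\mathcal T_u$ together with the linker $\ell_0$ of $u$. At $\theta^*$ it equals the corresponding marginal $P^u$ of $P$. The model $Q^r_\theta$ covers all leaves.

**Width.** List the hidden nodes with parents before children. An unlisted hidden node is *waiting* if it is $r$ or its parent has been listed. Let $s$ be the largest number of nodes waiting at once; its minimum over orders is the Strahler number of the hidden tree. Hidden Markov models have $s=1$. On any tree, depth-first search that enters the smaller subtree first gives $s\le\log_2d$.

**Conventions.** We have i.i.d. samples from $D$, where $\|D-P\|_1\le\epsilon<1$. Put $\kappa=(n/\sigma)\log(d/\epsilon)$. The letter $K$ denotes a quantity bounded by an absolute power of $\kappa$, and may change between occurrences. We assume
$$\epsilon\le\kappa^{-C_0}, \tag{2}$$
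where the absolute constant $C_0$ is chosen last. Thus each of the finitely many expressions $K\epsilon$ below is small, and $n\le1/\epsilon$. Running times count arithmetic operations.

## 3. Local Geometry in Total Variation

We first locate every block of $\theta^*$ to within $K\epsilon$. We then show that the model is nearly affine wherever its subtrees are accurate in total variation.

### 3.1. Linkers Locate the Parameters

This step is the familiar three-view argument (Chang, 1996; Mossel & Roch, 2006). We include it because we need an error linear in $\epsilon$.

**Theorem 1** *In time $\mathrm{poly}(d)\,\epsilon^{-O(k^2)}$ one can compute $\theta^0$ such that, with probability $0.99$ and after relabeling the hidden states of $P$, every block of $\theta^0-\theta^*$ has norm at most $K\epsilon$.*

**Proof** Estimate the table of each linker triplet to within $2\epsilon$ of its value under $P$. Fix a hidden node $v$, and write $\approx$ for equality up to $K\epsilon$.

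By (1), $O^*_{v,i}=P(X_{\ell_i},X_{\ell_j})Y$ for a matrix $Y$ of norm at most $K$. The rank $k$ truncation of the empirical linker matrix is within $4\epsilon$ of the true matrix in spectral norm. So the columns of $O^*_{v,i}$ are within $K\epsilon$ of a known $k$-dimensional subspace.

Take $\epsilon$-nets of the radius-two balls in these subspaces and project them onto the simplex. Together with a net for $\pi$, this gives $\epsilon^{-O(k^2)}$ candidates $(\pi,O_0,O_1,O_2)$, one of which is $\approx$ the truth. Among those with $\min\pi\ge\sigma/2k$ and all $\sigma_k(O_i)\ge\sigma/2k$, choose the one whose triplet table is closest to the empirical one. Its table is $\approx$ the true table.

Let $a_j,b_j$ be the columns of $O_1,O_2$. Contracting the $\ell_0$ mode of both tables with row $j$ of $O_0^\dagger$ gives
$$\pi(j)\,a_jb_j^\top\approx O^*_{v,1}\mathrm{diag}(t)\,O_{v,2}^{*\top}$$
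for some vector $t$. The left side has rank one, so by (1) all entries of $t$ but one, say $t_z$, are $\approx0$. Summing all entries gives $t_z\approx\pi(j)$. Summing rows and columns then gives $a_j\approx a_z^*$ and $b_j\approx b_z^*$.

The map $j\mapsto z$ is injective because $\sigma_k(O_1)\ge\sigma/2k$. Relabel so that it is the identity. The $(\ell_0,\ell_1)$ marginal now gives $J^0_v:=O_0\mathrm{diag}(\pi)\approx J_v^*$. Finally, $M^*_{v_i}=(O^*_{v_i})^\dagger O^*_{v,i}$, where $O^*_{v_i}$ is either the identity or one of the matrices estimated at $v_i$. Substituting the estimates gives $M^0_{v_i}\approx M^*_{v_i}$. ■

### 3.2. Errors of Disjoint Pieces Add in Squares

Call a valid $\theta$ *$\delta$-accurate at $u$* if every block of $\theta-\theta^*$ has norm at most $\delta$, and $\|B_v-B_v^*\|\le\delta$ for all $v\in\mathcal T_u$. For the rest of §3, fix such a $\theta$ with $\epsilon\le\delta\le\kappa^{-C_1}$, where $C_1$ is a large absolute constant. Write $Q=Q_\theta^u$ and abbreviate $P^u$ to $P$, so that $\|P-Q\|_1\le2\delta$.

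For hidden $v\in\mathcal T_u$, the table of $(X_{\ell_0},X_{\ell(v)})$ is $J_v^*O_v^{*\top}$ under $P$ and $Q(X_{\ell_0},X_v)O_v^\top$ under $Q$. Since $\|O_v-O_v^*\|\le\delta$, (1) gives
$$\|Q(X_{\ell_0},X_v)-J_v^*\|_1\le K\delta. \tag{3}$$

For $a\in\mathcal T_u\setminus\{u\}$, the *piece* $I(a)$ consists of edge $a$ and all edges below it. For hidden $b\in\mathcal T_a$, the piece $I(a,b)$ is $I(a)$ without the edges below node $b$. The table $Q_I$ of a piece is the conditional law, given $X_{\mathrm{pa}(a)}$, of its leaves and of $X_b$ if $b$ is present. Let $\tau_I=\|P_I-Q_I\|$.

**Theorem 2** *Every family of edge-disjoint pieces satisfies $\sum_I\tau_I^2\le K\delta^2$.*

**Proof** We turn each error into an observable statistic, and then combine these statistics into one test between $P$ and $Q$.

*Probes.* A probe $j$ is a hidden node $v\in\mathcal T_u$ together with a set $\mathscr A$ of leaves in the subtree of one of its children. Its error is
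$$t_j=\|Q(X_{\mathscr A}|X_v)-P(X_{\mathscr A}|X_v)\|\le\delta .$$
We use the probes $\{\ell_1\}$ and $\{\ell_2\}$ at every $v$, and let $\omega_v$ be the larger of their errors. For each piece we also use the probe at $\mathrm{pa}(a)$ formed by the leaves of the piece, together with $\ell(b)$ if $b$ is present.

For a piece $I(a)$, its probe has $t_j=\tau_I$. For $I(a,b)$, applying $(O_b^*)^\dagger$ to the mode $\ell(b)$ gives $\tau_I\le K(t_j+\omega_b)$. Distinct pieces have distinct nodes $b$. It therefore suffices to bound $T=(\sum_jt_j^2)^{1/2}$ by $K\delta$, and we may assume $T>0$. Each node carries at most four probes, so $\sum_j\omega_{v(j)}^2\le4T^2$, where $v(j)$ is the node of probe $j$.

*A statistic for each probe.* Say $\mathscr A$ lies in $\mathcal T_{v_1}$, and let $z_*$ be a column attaining $t_j$. Choose functions $h(X_{\mathscr A})$, $\phi(X_{\ell_2})$ and $\psi(X_{\ell_0})$ with
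$$E_P[h|z_*]=0,\qquad E_Q[h|z_*]=t_j,$$
$$E_P[\phi|X_v=z]=E_P[\psi\mathbf 1(X_v=z)]=\mathbf 1(z=z_*).$$
Here $h$ is a centered sign function, so $|h|\le2$. The functions $\phi$ and $\psi$ are rows of $(O^*_{v,2})^\dagger$ and $(J_v^*)^\dagger$, so they are bounded by $K$. Put $G_j=h\phi\psi$. Its three factors are independent given $X_v$ under both models.

Let $m(z)=E[h|z]\,E[\phi|z]$. Under $P$, $m$ is identically zero. Under $Q$,
$$|m(z_*)-t_j|\le K\delta t_j,\qquad |m(z)|\le K\omega_v\quad(z\ne z_*).$$
By (3), $E_Q[\psi\mathbf 1(X_v=z)]$ is within $K\delta$ of $\mathbf 1(z=z_*)$. Therefore
$$E_QG_j\ge t_j-K\delta(t_j+\omega_v). \tag{4}$$
Regard $J_u$ as an edge that generates $(X_{\ell_0},X_u)$ from a one-state node $\mathrm{pa}(u)$. In both models $E[G_j|X_{\mathrm{pa}(v)}]=E[\psi\,m(X_v)|X_{\mathrm{pa}(v)}]$, so
$$E_P[G_j|X_{\mathrm{pa}(v)}]=0,\qquad \big|E_Q[G_j|X_{\mathrm{pa}(v)}]\big|\le K(t_j+\omega_v). \tag{5}$$

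*Splitting into martingales.* Generate either model from the top, using an independent random seed on each edge. Let $S_j$ be the set of edges joining $\mathrm{pa}(v)$, which we call its top, to the leaves used by $G_j$. Then $G_j$ is a function of the state at the top and the seeds in $S_j$.

Each edge of $S_j$ is edge $v$, or belongs to the piece defining $j$, or lies on the path from $\mathrm{pa}(y)$ to $\ell(y)$ for some $y\in\{v_1,v_2,v',b\}$. An edge lies on at most $1+\log_2d$ such paths, and each path is used by boundedly many probes. So every edge belongs to $O(\log d)$ of the sets $S_j$.

Order the probes by increasing depth of their tops. If an earlier set shares an edge with $S_j$, it contains one of the at most two edges of $S_j$ leaving its top. Greedy coloring thus partitions the probes into $O(\log d)$ classes, each with disjoint sets $S_j$.

Within a class, no edge above the top of $S_j$ belongs to $S_j$ or to a later set. Reveal first all seeds outside the class, and then the seeds of its sets in order. The variables $G_j-E[G_j|X_{\mathrm{pa}(v(j))}]$ are martingale differences for this filtration, and are bounded by $K$.

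*The combined test.* Let $F=\sum_j(t_j/T)G_j$. By (4), (5) and Cauchy–Schwarz,
$$E_PF=0,\qquad E_QF\ge(1-K\delta)T\ge T/2 .$$
Under either model, $F$ is a term bounded by $KT$ plus $O(\log d)$ martingales. The squared bounds on their increments sum to at most $K$. Also $|F|\le K\sqrt d$ everywhere. Azuma's inequality therefore gives a threshold $K(1+T)$ such that values of $|F|$ above it contribute at most $\epsilon$ to $E|F|$, under both models. Hence
$$T/2\le K(1+T)\|P-Q\|_1+2\epsilon\le K(1+T)\delta .$$
For large $C_1$ we can absorb $KT\delta$ into the left side, which gives $T\le K\delta$. ■

### 3.3. The Model Is Nearly Flat

Let $\dot Q$ be the derivative of $Q^u_\theta$ in the direction $\theta^*-\theta$. It is a signed table of total mass zero.

**Theorem 3** *Under the assumptions of §3.2, $\|P-Q-\dot Q\|_1\le K\delta^2$.*

**Proof** We split pieces recursively, as in top trees (Alstrup et al., 2005). Let $I$ be a piece with more than one edge.

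If $I=I(a)$, let $c$ be the deepest node of $\mathcal T_a$ with $|I(c)|>|I|/2$. Split $I$ into $I(a,c)$, $I(c_1)$ and $I(c_2)$. Each part has at most $\lceil|I|/2\rceil$ edges.

If $I=I(a,b)$, let $c$ be the deepest proper ancestor of $b$ in $\mathcal T_a$ with $|I(a,c)|\le|I|/2$, and say $b\in\mathcal T_{c_1}$. Split $I$ into $I(a,c)$, $I(c_1,b)$ and $I(c_2)$. The first two parts have at most $\lceil|I|/2\rceil$ edges, and the third is halved at the next split.

Starting from $I(u_1)$ and $I(u_2)$, we reach single edges after $O(\log d)$ generations. The pieces of one generation are disjoint.

The table of a piece is a contraction of the tables of its three parts,
$$\Phi(A_1,A_2,A_3)(x_1,x_2,x_3|z)=\sum_yA_1(x_1,y|z)A_2(x_2|y)A_3(x_3|y),$$
and $\|\Phi(A_1,A_2,A_3)\|\le\prod_i\|A_i\|$. With $E_i=P_i-Q_i$,
$$\begin{aligned}P_I-Q_I={}&\Phi(E_1,Q_2,Q_3)+\Phi(Q_1,E_2,Q_3)+\Phi(Q_1,Q_2,E_3)\\&+\Phi(E_1,E_2,P_3)+\Phi(E_1,Q_2,E_3)+\Phi(Q_1,E_2,E_3).\end{aligned}$$
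The derivative $\dot Q_I$ is the first line with $\dot Q_i$ in place of $E_i$. The second line has norm at most $\sum_{i<j}\tau_i\tau_j\le\sum_i\tau_i^2$. So the remainder $\rho_I=\|P_I-Q_I-\dot Q_I\|$ satisfies
$$\rho_I\le\sum_{i=1}^3(\rho_i+\tau_i^2),$$
and it vanishes on single edges. The same inequality applies to $Q$ itself, with parts $J_u$, $I(u_1)$ and $I(u_2)$. Unrolling the recursion bounds the total remainder by $\delta^2+\sum_I\tau_I^2$, summed over all generations. Applying Theorem 2 to each generation proves the claim. ■

## 4. Optimization Problem

By Theorem 3, a bounded test that separates the data from the current model by much more than $K\delta^2+\epsilon$ yields a direction toward $\theta^*$. The ideal test $\mathrm{sign}(\dot Q)$ is unknown. We construct a small linear space containing a nearly bounded substitute, and search it by linear programming.

### 4.1. Additive Functionals of Markov Chains

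We use two classical inequalities. In this subsection $\|\cdot\|_p$ is the norm of a random variable in $L^p$. For martingale differences $\xi_i$ and $p\ge2$, each of $\|\sum_i\xi_i\|_p$ and $\|(\sum_i\xi_i^2)^{1/2}\|_p$ is at most $p-1$ times the other (Burkholder, 1988). For a finite monotone sequence of $\sigma$-fields $\mathcal G_i$, nonnegative variables $Y_i$ and $q\ge1$, the dual form of Doob's inequality states that
$$\Big\|\sum_iE[Y_i|\mathcal G_i]\Big\|_q\le q\Big\|\sum_iY_i\Big\|_q \tag{6}$$
(Garsia, 1973). The next argument follows a pattern due to Stein (1970). Its conclusion is classical for independent variables (Bourgain, 1980).

**Theorem 4** *Let $W_0,\dots,W_m$ be any finite Markov chain, with $W_0$ constant. Let $\Pi$ be the orthogonal projection onto the functions $\sum_if_i(W_{i-1},W_i)$. If $|g|\le1$, then $\|\Pi g\|_p\le3p^{5/2}$ for all $p\ge2$.*

**Proof** Let $H_i$ be the space of functions of $(W_{i-1},W_i)$ with conditional mean zero given $W_{i-1}$. By the Markov property these spaces are orthogonal, and the $i$-th martingale difference of any additive functional lies in $H_i$. Hence $\Pi g=Eg+\sum_i\xi_i$, where
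$$\xi_i=E[g|W_{i-1},W_i]-E[g|W_{i-1}].$$
Let $\eta_i=E[g|W_{\le i}]-E[g|W_{<i}]$, and let $\mathcal G_i$ be generated by $W_{i-1},\dots,W_m$. The Markov property gives
$$E[\eta_i|\mathcal G_i]=E[\eta_i|W_{i-1},W_i]=\xi_i .$$
Thus $\xi_i^2\le E[\eta_i^2|\mathcal G_i]$. Apply Burkholder's inequality, then (6) with $q=p/2$, then Burkholder's inequality again. This yields $\|\sum_i\xi_i\|_p\le p^{5/2}\|g-Eg\|_p\le2p^{5/2}$. ■

### 4.2. Features from Rounded Messages

The observed variables are not Markov. However, their rounded belief propagation messages are nearly Markov when revealed from the root downward. Set
$$\mu=\epsilon/(10dn^2),\qquad \nu=(\epsilon/d)^{20}.$$

**Theorem 5** *Let $\theta$ be valid with all entries at least $\mu$, and let $Q=Q^u_\theta$. From $\theta$ one can construct $(d/\epsilon)^{O(ks)}$ efficiently computable indicator functions whose span $\mathcal F$ has the following property. For every valid $\theta'$, the derivative $\dot Q$ in direction $\theta'-\theta$ admits a function $w\in\mathcal F$ with*
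$$\langle\dot Q,\min(w^2,2)\rangle\ge\|\dot Q\|_1/R-\epsilon,\qquad E_Q(w^2-2)_+\le\nu,$$
*where $R=O(\log^5(d/\epsilon))$.*

**Proof** *Messages.* Let $x_0$ denote the value of the linker $\ell_0$ of $u$, and let $\circ$ be the entrywise product. The inside message $\beta_v$ is the indicator vector of $x_v$ at a leaf. The remaining inside and outside messages are
$$\beta_v=(M_{v_1}^\top\beta_{v_1})\circ(M_{v_2}^\top\beta_{v_2}),\qquad \alpha_u=J_u(x_0,\cdot),\qquad \alpha_{v_1}=M_{v_1}(\alpha_v\circ M_{v_2}^\top\beta_{v_2}),$$
and symmetrically for $v_2$. With $\Delta=\theta'-\theta$, the score $V=\dot Q/Q$ is a sum of one term per block. The terms for $J_u$ and $M_{v_1}$ are
$$\frac{\langle\Delta_{J_u}(x_0,\cdot),\beta_u\rangle}{\langle J_u(x_0,\cdot),\beta_u\rangle}\qquad\text{and}\qquad\frac{\beta_{v_1}^\top\Delta_{v_1}(\alpha_v\circ M_{v_2}^\top\beta_{v_2})}{\beta_{v_1}^\top M_{v_1}(\alpha_v\circ M_{v_2}^\top\beta_{v_2})}. \tag{7}$$
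Each is a weighted average of entrywise ratios $\Delta/\theta$. It is therefore bounded by $1/\mu$, and it is unchanged when a message is rescaled.

*Rounding.* Let $\zeta$ be a large absolute power of $\epsilon/d$. For a positive vector $y$, obtain $[y]$ by rounding each entry of $y/\max y$ down to a power of $e^{-\zeta}$. Define rounded messages $b_v,a_v$ by the recursions above, applying $[\cdot]$ at every hidden node. At leaves, $b_v=\beta_v$.

Every vector being rounded has entry ratios at most $\mu^{-2}$. So each rounded message takes at most $(d/\epsilon)^{O(k)}$ values. All coefficients are nonnegative, so logarithmic errors add. Consequently $b_v$ and $a_v$ are proportional to $\beta_v$ and $\alpha_v$, up to entrywise factors $e^{\pm2d\zeta}$.

Let $c_v=c_v(b_{v_1},b_{v_2})$ be the maximum divided out in forming $b_v$. Define a distribution on the leaves by
$$\widetilde Q(x)\propto\langle J_u(x_0,\cdot),b_u\rangle\prod_{v\text{ hidden}}c_v(b_{v_1},b_{v_2}). \tag{8}$$
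Then $\widetilde Q/Q=e^{\pm2d\zeta}$. Let $\widetilde V$ be the sum of the terms (7) evaluated at the rounded messages. Rounding changes each averaging weight by a factor $e^{\pm O(d\zeta)}$. For our choice of $\zeta$ this gives
$$|\widetilde V|\le2d/\mu,\qquad Q\le2\widetilde Q,\qquad\|\dot Q-\widetilde V\widetilde Q\|_1=O(d^2\zeta/\mu)\le\epsilon/4. \tag{9}$$

*A Markov chain.* Both the factor $c_v$ and the constraint defining $b_v$ involve only $(b_v,b_{v_1},b_{v_2})$. Thus (8) can be sampled from the top. First draw $(x_0,b_u)$. Then, for each hidden $v$ in the order fixed in §2, draw $(b_{v_1},b_{v_2})$ from a law that depends only on $v$ and $b_v$. The outside messages of the children are determined by $a_v$ and this draw.

Let $W_0$ be constant. Let $W_i$ consist of the $i$-th draw and the pairs $(a_v,b_v)$ of the nodes waiting after it. Under $\widetilde Q$ this is a Markov chain, with $(d/\epsilon)^{O(ks)}$ states per step. Its trajectory and $x$ determine each other.

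Let $\mathcal F$ be spanned by the indicators of the values of $(W_{i-1},W_i)$, viewed as functions of $x$. This space does not depend on $\theta'$. By (7), it contains $\widetilde V$.

*The test.* Write $\widetilde E$ for expectation under $\widetilde Q$, and put $f=\Pi\,\mathrm{sign}(\widetilde V)$. Since $\widetilde V\in\mathcal F$,
$$\widetilde E[f\widetilde V]=\widetilde E|\widetilde V|.$$
Take $p$ to be a large absolute multiple of $\log(d/\epsilon)$, and set $L=9p^{5/2}$ and $R=L^2$. By Theorem 4,
$$\widetilde E[f^2\mathbf 1(|f|>L)]\le L^23^{-p}\le\min\{\nu/2,\ \epsilon\mu/(8d)\}. \tag{10}$$

Let $w=1+f/R$ and $h=\min(w^2,2)$. Where $|f|\le L$, we have $w^2\le2$ and $|h-1-2f/R|\le1/R$. Where $|f|>L$, both $w^2$ and $|h-1-2f/R|$ are at most $f^2$. The bound on $E_Q(w^2-2)_+$ follows from (9) and (10), and so does
$$\widetilde E[\widetilde V(h-1)]\ge\frac2R\widetilde E|\widetilde V|-\frac1R\widetilde E|\widetilde V|-\frac\epsilon4 .$$
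Since $\dot Q$ has mass zero and $|h-1|\le1$, two more applications of (9) give the first claim. ■

### 4.3. The Linear Program

Let $\mathcal F^{(2)}$ be the span of products of two functions in $\mathcal F$. Draw samples from $D$ and from $Q$, with empirical means $\widehat E_D$ and $\widehat E_Q$, and solve
$$\Psi=\max_{q\in\mathcal F^{(2)}}\ \widehat E_D\min(q,2)-\widehat E_Q\max(q,0). \tag{11}$$
The objective is concave and piecewise linear, so this is a linear program. Write $\bar q$ for $q$ clipped to $[0,2]$, and let $g=\bar q$ for a maximizer $q$.

Call the samples *good* if two conditions hold. First, for every $q\in\mathcal F^{(2)}$, both empirical means of $\bar q$ are within $\epsilon/2$ of their expectations. Second, $\widehat E_Q(w^2-2)_+\le\epsilon$ for the function $w$ of Theorem 5 with $\theta'=\theta^*$.

**Theorem 6** *Suppose the samples are good and $\|P^u-Q-\dot Q\|_1\le\epsilon$. If $\Psi\ge5\epsilon$, then $\langle\dot Q,g\rangle\ge2\epsilon$. Otherwise $\|P^u-Q\|_1\le11R\epsilon$.*

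**Proof** For every $q\in\mathcal F^{(2)}$,
$$\big|\widehat E_D\bar q-\widehat E_Q\bar q-\langle\dot Q,\bar q\rangle\big|\le3\epsilon. \tag{12}$$
Indeed, sampling contributes at most $\epsilon$. Misspecification and the remainder contribute at most $\epsilon$ each, because they have mass zero and $|\bar q-1|\le1$.

Since $\min(q,2)\le\bar q\le\max(q,0)$, we have $\widehat E_Dg-\widehat E_Qg\ge\Psi$. With (12) this proves the first claim. For the second, substitute $q=w^2$ in (11):
$$\Psi\ge\langle\dot Q,\min(w^2,2)\rangle-4\epsilon\ge\|\dot Q\|_1/R-5\epsilon .$$
So $\Psi<5\epsilon$ implies $\|\dot Q\|_1\le10R\epsilon$, and hence $\|P^u-Q\|_1\le11R\epsilon$. ■

## 5. Analysis of the Algorithm for Misspecified Models

Let $\rho=K\epsilon$ exceed the bound of Theorem 1 by $\epsilon$. Let $\Theta$ be the polytope of valid parameters whose entries are at least $\mu$ and whose blocks are within $\rho$ of those of $\theta^0$. Let $N\le3dn^2$ be the number of coordinates of $\theta$.

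**Algorithm 1** *learn*$(D,\mathcal T,k,\sigma,\epsilon)$

**Input:** samples from $D$, tree $\mathcal T$, parameters $k,\sigma,\epsilon$.
**Output:** a latent tree model on $\mathcal T$ with $k$ hidden states.

1. Compute $\theta^0$ and choose any $\theta\in\Theta$.
2. Visit the hidden nodes $u$, children before parents. At each one, solve (11) for $Q^u_\theta$ with fresh samples. Stop the sweep at the first node with $\Psi\ge5\epsilon$.
3. If there is no such node, return $Q^r_\theta$.
4. Otherwise hold that node's test $g$ fixed. Compute $\gamma\in[-1,1]^N$ within $\epsilon/(2N)$, in each coordinate, of $\nabla_\theta\langle Q^u_\theta,g-1\rangle$.
5. Replace $\theta$ by the Euclidean projection of $\theta+(\epsilon/N)\gamma$ onto $\Theta$, and go to step 2.

The algorithm reports failure if step 1 is infeasible or if it exceeds $N^2/\epsilon^2$ updates.

### 5.1. Approximation Guarantee

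**Theorem 7** *Suppose $\|D-P\|_1\le\epsilon$ for some $P\in\mathcal M(\mathcal T,k,\sigma)$, and (2) holds. With probability at least $0.9$, Algorithm 1 returns a $k$-state latent tree model $\widehat P$ on $\mathcal T$ with*
$$\|\widehat P-P\|_1\le C\epsilon\log^5(d/\epsilon),$$
*where $C$ is an absolute constant. It uses $(d/\epsilon)^{O(ks)}$ samples and time $(d/\epsilon)^{O(k(k+s))}$.*

**Proof** Assume that the initialization succeeds, all samples are good and all gradient estimates are accurate. The probability of these events and the costs are bounded in §5.2.

*Errors do not accumulate along a sweep.* We claim that at every visited node $u$,
$$\|P^u-Q^u_\theta-\dot Q\|_1\le\epsilon. \tag{13}$$
Use induction along the sweep. Every hidden proper descendant $v$ of $u$ has already been visited with $\Psi<5\epsilon$. By Theorem 6, $\|P^v-Q^v_\theta\|_1\le11R\epsilon$. Every block of $\theta-\theta^*$ has norm at most $2\rho$. The identity
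$$J_v^*(B_v^*-B_v)^\top=(P^v-Q^v_\theta)+(J_v-J_v^*)B_v^\top$$
and (1) then give $\|B_v-B_v^*\|\le K\epsilon$. For leaves this difference is zero.

Each column of $B_u$ is the tensor product of the corresponding columns of $B_{u_1}M_{u_1}$ and $B_{u_2}M_{u_2}$. So $\|B_u-B_u^*\|\le K\epsilon$ as well. Thus $\theta$ is $\delta$-accurate at $u$ with $\delta=K\epsilon$. This $\delta$ is the same at every node, because it is derived only from the bounds $11R\epsilon$ and $2\rho$. Theorem 3 bounds the remainder by $K\delta^2$, which is at most $\epsilon$ by (2). This proves (13).

If the sweep finishes, Theorem 6 at $u=r$ gives $\|\widehat P-P\|_1\le11R\epsilon$, as required.

*Every update makes progress.* Obtain $\theta^\circ$ by mixing each distribution in $\theta^*$ with the uniform one, giving the latter weight $\epsilon/(10d)$. Then $\theta^\circ\in\Theta$. A directional derivative of $Q^u_\theta$ has $\ell_1$ norm at most the sum of the norms of the direction's blocks that occur in $Q^u_\theta$. There are at most $2d$ such blocks. So the derivative in direction $\theta^\circ-\theta^*$ has norm at most $\epsilon/2$.

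At an update, (13) and Theorem 6 give $\langle\dot Q,g-1\rangle\ge2\epsilon$. Passing from $\theta^*$ to $\theta^\circ$ loses at most $\epsilon/2$, and so does the error in $\gamma$. Hence $\langle\gamma,\theta^\circ-\theta\rangle\ge\epsilon$.

Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. Therefore $\|\theta-\theta^\circ\|_2^2$ decreases by at least
$$2(\epsilon/N)\epsilon-(\epsilon/N)^2N=\epsilon^2/N .$$
It is initially at most $N$, so there are at most $N^2/\epsilon^2$ updates. ■

The level of misspecification need not be known, and (2) can be absorbed into the approximation factor.

**Theorem 8** *Let $D$ be arbitrary, let $0<\epsilon<1$, and put $\mathrm{opt}=\inf_{P\in\mathcal M(\mathcal T,k,\sigma)}\|D-P\|_1$. In time $(dn/\epsilon)^{O(k(k+s))}$ one can find, with probability at least $0.8$, a $k$-state latent tree model $\widehat P$ on $\mathcal T$ with*
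$$\|\widehat P-D\|_1\le\Big(\frac n\sigma\log\frac d\epsilon\Big)^{O(1)}(\mathrm{opt}+\epsilon).$$

**Proof** Run Algorithm 1 for each $\epsilon_i=2^i\epsilon<1$, $i\ge0$, that satisfies (2). Add the uniform distribution to the outputs. Every candidate can be sampled and evaluated. Minimum distance selection therefore finds, in polynomial time and with probability $0.9$, a candidate whose distance to $D$ is at most three times the best plus $\epsilon$ (Devroye & Lugosi, 2001).

Consider the smallest $\epsilon_i>\mathrm{opt}$, which is at most $2(\mathrm{opt}+\epsilon)$. If it was used, Theorem 7 supplies a sufficiently accurate candidate. If not, then $\epsilon_i>\kappa^{-C_0}$, and the claimed bound exceeds $2$ for a suitable exponent. ■

### 5.2. Computational and Sample Complexity

The algorithm solves at most $d(1+N^2/\epsilon^2)\le10d^3/\epsilon^6$ linear programs. In each one, $\mathcal F^{(2)}$ has dimension $H=(d/\epsilon)^{O(ks)}$, and its clipped functions have pseudo-dimension at most $H$. The first condition for good samples therefore holds with probability $1-\nu$ after $O((H\log(1/\epsilon)+\log(1/\nu))/\epsilon^2)$ samples (Haussler, 1992). The second fails with probability at most $\nu/\epsilon$, by Theorem 5 and Markov's inequality. Fresh samples make both bounds valid conditionally on the earlier steps.

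Each gradient coordinate lies in $[-1,1]$ and equals $E_Q[(g-1)\,\partial\log Q]$. The integrand is bounded by $1/\mu$ and is computed by message passing. So $\mathrm{poly}(d/\epsilon)$ samples from $Q$ give the accuracy of step 4 with probability $1-\nu$.

A union bound, including the initialization, gives total failure probability below $0.1$. The linear programs and projections take time polynomial in their sizes. Adding the cost of Theorem 1 gives the bounds of Theorem 7. For fixed $k$ they are polynomial when $s$ is bounded, and $(d/\epsilon)^{O(\log d)}$ on every tree.

## 6. Hardness without the Linker Condition

For correctly specified models on a known tree, constant lower bounds on the marginals and on the singular values of each CPT permit polynomial time learning (Mossel & Roch, 2006). We adapt their encoding of noisy parity to show that this fails under even inverse polynomial misspecification. In *noisy parity*, one must recover $a\in\mathbb F_2^m$ from samples $(x,\langle a,x\rangle+e)$, where $x$ is uniform and $e$ is an independent bit of bias $1/4$.

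**Theorem 9** *For every $C$ there is $\lambda>0$ with the following property. Consider models with $k=n=4$, uniform marginals, and all CPTs of least singular value at least $\lambda$. Suppose a polynomial time algorithm, given the tree and samples of any $D$ within $d^{-C}$ of such a model, returns with probability $0.9$ a latent tree model $\widehat P$ with $\|\widehat P-D\|_1\le1/10$. Then noisy parity can be solved in polynomial time. The same holds with quasi-polynomial time in both places.*

**Proof** Let $m\ge2$ and $h=\lceil\log_2m\rceil$. States are pairs of bits $(y,x)$. Let $\mathcal N$ be the channel that copies a bit with probability $\lambda\le1/2$ and otherwise outputs a fresh uniform bit.

Take a path of hidden nodes. Attach to each node, by one edge, a complete binary tree whose leaves are at distance $h$ from that node. Within an attached tree, each coordinate is either *shown*, by copying it along every edge, or *masked*, by passing it through $\mathcal N$ on every edge.

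The path starts in a uniform state, and its first node shows $y$. For each $i=1,\dots,m$ there follow $h$ edges that copy $y$ and pass $x$ through $\mathcal N$. One more edge applies $(y,x)\mapsto(y+a_ix,x)$, and its endpoint shows $x$. After these $m$ groups, a last edge flips $y$ with probability $1/4$, and its endpoint shows $y$. All other coordinates are masked. The two ends of the path receive an extra, fully masked tree so that they have degree three.

All CPTs are doubly stochastic with least singular value at least $\lambda$. The tree does not depend on $a$, and $d=O(m^2\log m)$.

Define $D$ by feeding fresh uniform bits into all masked coordinates of the attached trees, and into $x$ at the start of each run of $h$ edges. Couple the two processes by using the same channel randomness. Their leaves can differ only if one of the replaced bits is copied $h$ times in succession. This has probability $O(mh(2\lambda)^h)$, which is at most $d^{-C}/2$ for small $\lambda$.

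Under $D$, the shown bits are $y_0,x_1,\dots,x_m$ and $y_0+\langle a,x\rangle+e$. The masked bits are independent of them and have a known law. So a sample of $D$ can be generated from one noisy parity sample.

Use $\widehat P$ to predict, for each $x\in\mathbb F_2^m$, the more likely sum of the two shown $y$ bits. Each $x$ on which this differs from $\langle a,x\rangle$ contributes at least $2^{-m-1}$ to $\|\widehat P-D\|_1$. So at most a fifth of the predictions are wrong. For uniform $x$, the predictions at $x$ and at $x$ with bit $i$ flipped sum to $a_i$ with probability at least $3/5$. Majority votes recover $a$. ■

## 7. Conclusions

We have shown that well-conditioned linkers suffice for learning misspecified latent tree graphical models in total variation. The loss is polylogarithmic in the number of variables, and the output is a valid model with the prescribed number of hidden states. Conditioning of single edges does not suffice unless noisy parity is easy.

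The algorithm needs the tree as input, and its exponents are too large for practical use. On trees of logarithmic Strahler number it takes quasi-polynomial time. It remains open whether polynomial time is possible there, and whether the dependence of the error on $\log d$ can be removed.
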